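# Level Sets of Merit Functions for Monotone Variational Inequality Problems: Connectedness and Short Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the merit functions $\psi$ of Auchmuty and Patriksson for a solvable variational inequality with a continuous monotone mapping and a convex term. These functions are built from an auxiliary convex function $\varphi$, and may have local minima that are not solutions. We ask whether a level set of $\psi$ can cut a point off from the solutions, or force a long detour. When $\varphi$ is a strictly convex quadratic, we prove that all nonempty level sets are contractible. Moreover, every point $x$ of finite merit is joined to every solution $x^*$, within its own level set, by a path of length at most $\sqrt2\,(\|x-x^*\|+\sqrt{\psi(x)})$ in the norm defined by $\varphi$. This holds in every dimension, without smoothness or strict monotonicity. The factor $\sqrt2$ on the distance is best possible, and the second term cannot be dropped. For bounded feasible sets, we also determine exactly which $\varphi$ give connected level sets for all problems with prescribed moduli. Under plain monotonicity, only the quadratics do.

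**Key Words.** Variational Inequality Problems, Merit Functions, Level Sets, Cost Approximation, Maximal Monotone Mappings, Descent Paths

**Mathematics Subject Classification 2020.** Primary: 49J40, 90C33; Secondary: 47H05, 90C26

## 1 Introduction

We are given a closed convex set $X\subset\mathbb R^n$, a continuous monotone mapping $F:X\to\mathbb R^n$, and a proper, lower semicontinuous (l.s.c.), convex function $u$ whose domain meets $X$. The problem is to find $x^*\in X\cap\operatorname{dom}u$ with
$$F(x^*)^T(x-x^*)+u(x)-u(x^*)\ge0,\qquad\forall x\in X.\tag{1.1}$$
Its solution set $\Omega$ is closed and convex, and we assume throughout that it is nonempty. With $h=u+\delta_X$, where $\delta_X$ is the indicator function of $X$, the problem reads $0\in F(x^*)+\partial h(x^*)$.

Let $\varphi\in C^1(\mathbb R^n)$ be convex, and write $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)$. Extending [Auc89, LaP94], Patriksson [Pat97] associates with (1.1) the merit function
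$$\psi(x)=\sup_{y\in\operatorname{dom}h}L(x,y),\qquad L(x,y)=u(x)-u(y)+F(x)^T(x-y)-D_\varphi(y,x).\tag{1.2}$$
It is l.s.c. and nonnegative on $X$, and vanishes exactly on $\Omega$. If $Y(x)$ denotes the set of minimizers of $h(y)+F(x)^Ty+D_\varphi(y,x)$, then $x\in Y(x)$ exactly when $x\in\Omega$ ([Pat97, Sec. 2]; the regularity assumption made there serves to split $\partial h$, which we never do). For $u\equiv0$, a strictly convex quadratic $\varphi$ gives Fukushima's regularized gap function [Fuk92], and $\varphi\equiv0$ gives the primal gap function.

A descent method started at $x$ never leaves the level set
$$S(c)=\{z\in X\mid\psi(z)\le c\},\qquad c=\psi(x).$$
Remark 2.11 of [Pat97] observes that, under strong monotonicity and for suitable $\varphi$, these sets are bounded, like those of a strongly convex function. We ask about their shape. *Can one always get from $x$ to a solution inside $S(\psi(x))$, and how long may the shortest route be?*

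Earlier work on these merit functions concentrates on stationary points. They are solutions under strictness assumptions on $F$, $u$ or $\varphi$, when $F$ is differentiable ([Fuk92, LaP94], [Pat97, Prop. 2.15]); see [NgT07] for locally Lipschitz mappings. For functions whose stationary points are all global minimizers, connectedness of the level sets follows under a growth condition [TSH26]. Plain monotonicity lies outside this theory. For example, if $X=[0,\infty)$, $F\equiv1$, $u\equiv0$ and $\varphi(x)=x^2/2$, then $\psi\equiv1/2$ on $[1,\infty)$. Zhu and Marcotte [ZhM93] treat monotone problems by changing the merit function during the iterations. A qualitative connectedness property of maximal monotone mappings is due to Veselý [Ves92].

Length bounds are known for the steepest descent curves of a convex function, along which the norm of the gradient does not increase. The ratio of length to distance is bounded in each dimension [MaP91, DDDL15], but not uniformly in the dimension, even for quadratics [GBR21]. For a monotone mapping, the corresponding curve may circle the solution forever. We show that there is nevertheless always a path with ratio at most $\sqrt2$ on which the residual does not exceed its initial value, and we transfer this bound to $\psi$. We know of no earlier bound of this kind that is independent of both dimension and conditioning.

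Section 2 characterizes the functions $\varphi$ that give connected level sets on bounded feasible sets, and proves contractibility for strictly convex quadratic $\varphi$. Section 3 contains the length bound (Theorem 3.2) and the examples showing its sharpness.

## 2 Connectedness of the level sets

We say that $F$ has modulus $m_F\ge0$ if $F-m_FI$ is monotone, and that $u$ has modulus $m_u\ge0$ if $u-\frac{m_u}2\|\cdot\|^2$ is convex.

**Definition 2.1** (Defect). The function $\varphi$ has *defect at most* $m\ge0$ if
$$D_\varphi(x+(1+s)d,\,x+sd)\ge D_\varphi(x+d,x)-ms\|d\|^2,\qquad x,d\in\mathbb R^n,\ s\ge0.\tag{2.1}$$

**Proposition 2.2** (Bounds on the defect).

(a) *The defect is zero if and only if $\varphi$ is quadratic, that is, a polynomial of degree at most two.*

(b) *If $\varphi$ has modulus $m_\varphi$ and $\nabla\varphi$ has Lipschitz constant $M_{\nabla\varphi}$, then the defect is at most $M_{\nabla\varphi}-m_\varphi$. This bound is attained.*

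*Proof.* Condition (2.1) is preserved under mollification and under pointwise convergence of $\varphi$ and $\nabla\varphi$. We may therefore take $\varphi$ smooth. Differentiation in $s$ shows that (2.1) is then equivalent to
$$[\nabla\varphi(x+d)-\nabla\varphi(x)-\nabla^2\varphi(x)d]^Td\ge-m\|d\|^2,\qquad x,d\in\mathbb R^n.$$
This gives the bound in (b), and shows that quadratics have defect zero. Conversely, if $m=0$, replace $d$ by $\tau d$, divide by $|\tau|^3$, and let $\tau\to0$ from both sides. All third directional derivatives vanish, so $\varphi$ is quadratic.

For attainment, let $n=1$, with $\varphi''=M_{\nabla\varphi}$ on $(-\infty,0)$ and $\varphi''=m_\varphi$ on $(0,\infty)$. For $x=-s$, $d=1$ and $0<s<1$, (2.1) requires $m\ge(M_{\nabla\varphi}-m_\varphi)(1-s/2)$. Let $s\to0$. □

The algorithm of [Pat97] moves from $x$ towards a point of $Y(x)$. We instead evaluate $Y$ at the end of the step, as in Harsanyi's tracing procedure [Har75]. Part (b) below is a discrete form of the known decay of the gap function under best response dynamics [HoS09].

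**Lemma 2.3** (An implicit step). *Let $x\in\operatorname{dom}h$ and $t\in[0,1]$, and suppose that $z=(1-t)x+ty$ with $y\in Y(z)$.*

(a) *If $\varphi$ has defect at most $m_F+m_u$, then $\psi(z)\le\psi(x)$.*

(b) *If $\varphi\equiv0$, then $\psi(z)\le(1-t)\psi(x)$.*

*Proof.* If $t=0$ then $z=x$, and if $t=1$ then $z\in\Omega$. So let $0<t<1$.

(a) Put $d=y-z$ and $s=t/(1-t)$. Then $z=x+sd$ and $y=x+(1+s)d$, and $x+d$ lies on the segment $[x,y]$. By the definition of the moduli,
$$u(z)-u(y)\le u(x)-u(x+d)-m_us\|d\|^2,$$
$$-F(z)^Td\le-F(x)^Td-m_Fs\|d\|^2.$$
Together with (2.1), these give $\psi(z)=L(z,y)\le L(x,x+d)\le\psi(x)$.

(b) We have $z-y=(1-t)(x-y)$ and $u(z)-u(y)\le(1-t)[u(x)-u(y)]$. Monotonicity gives $F(z)^T(x-y)\le F(x)^T(x-y)$. Hence $L(z,y)\le(1-t)L(x,y)$. □

**Theorem 2.4** (Characterization of connectedness). *Fix $\varphi$ and numbers $m_F,m_u\ge0$. The following are equivalent.*

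1. *For every problem (1.1) in which $X$ is bounded and $F$ and $u$ have the moduli $m_F$ and $m_u$, all the sets $S(c)$, $c\ge0$, are connected.*
2. *The function $\varphi$ has defect at most $m=m_F+m_u$.*

*In particular, for $m_F=m_u=0$, the first statement holds exactly when $\varphi$ is quadratic.*

*Proof.* Assume the second statement. We use Browder's theorem in the form of Mas-Colell [Mas74]: if $X$ is compact and convex, and $\Phi:X\times[0,1]\rightrightarrows X$ has a closed graph and nonempty convex values, then $\{(z,t)\mid z\in\Phi(z,t)\}$ contains a connected set that meets both $t=0$ and $t=1$.

For $x\in S(c)$, apply it to $\Phi(z,t)=(1-t)x+tY(z)$. The hypotheses hold because $X$ is compact, $h$ is l.s.c. and convex, and $F$ and $\nabla\varphi$ are continuous. The projection of the connected set to $X$ contains $x$ and a point of $\Omega$, and lies in $S(c)$ by Lemma 2.3.a. Since $\Omega$ is a convex subset of $S(c)$, the set $S(c)$ is connected.

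Conversely, suppose that (2.1) fails. For some $x$, $d$ and $\bar s>0$, the continuous function
$$g(s)=D_\varphi(x+(1+s)d,\,x+sd)+ms\|d\|^2$$
then satisfies $g(\bar s)<g(0)$. Moving $x$ along $d$ to the last maximizer of $g$ on $[0,\bar s]$, we may assume that $g(s)<g(0)$ for all small $s>0$. As $g(s)\ge0$, it follows that
$$\beta:=[\nabla\varphi(x+d)-\nabla\varphi(x)]^Td\ge D_\varphi(x+d,x)=g(0)>0.$$
Let $X$ be the segment $[x,x+2d]$, and set
$$u(z)=\tfrac{m_u}2\|z-x\|^2,\qquad F(z)=m_F(z-x)-m_ud-\nabla\varphi(x+d)+\nabla\varphi(x).$$
The gradient of the concave function $L(x,\cdot)$ vanishes at $x+d$, so $\psi(x)=L(x,x+d)$. For small $s>0$, substitution in (1.2) gives
$$\psi(x+sd)\ge L(x+sd,\,x+(1+s)d)=\psi(x)+g(0)-g(s)>\psi(x).$$
Furthermore, $[(F+\nabla u)(x+\tau d)]^Td=(m\tau-m_u)\|d\|^2-\beta<0$ for small $\tau\ge0$. So $[x,x+sd]$ contains no solution when $s$ is small. Solutions exist since $X$ is compact, and the point $x+sd$ separates them from $x$. Thus $S(\psi(x))$ is disconnected. □

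**Remark 2.5** Condition (2.18) of [Pat97], which excludes non-optimal stationary points, is $M_{\nabla\varphi}-m_\varphi<m_F+\frac12m_u$. For connectedness, the best condition in terms of these four constants is
$$M_{\nabla\varphi}-m_\varphi\le m_F+m_u.$$
In contrast to the estimates in [Pat97, Ex. 3.2], it gives the same weight to strong monotonicity in $F$ and in $\partial u$. □

**Example 2.6** Boundedness of $X$ cannot be omitted from Theorem 2.4. Let $X=\mathbb R\times[-2,2]$, $u\equiv\varphi\equiv0$ and $F=\nabla f$, where
$$f(z)=2z_2+\min_{s\ge e^{z_1}}\tfrac12\,(s+z_2^2/s).$$
This function is convex and $C^1$. With $s=\max\{e^{z_1},|z_2|\}$, its gradient is $F(z)=\big(\frac12(s-z_2^2/s),\,2+z_2/s\big)$. The point $(0,-2)$ is a solution. We have $\psi=+\infty$ where $F_1\neq0$, and $\psi\le12$ elsewhere on $X$. Hence $S(12)=\{z\in X\mid|z_2|\ge e^{z_1}\}$, which is disconnected. □

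For strictly convex quadratic $\varphi$, no boundedness is needed.

**Assumption 2.7** (Quadratic cost approximation). $\varphi(x)=\frac12x^TQx$, with $Q$ symmetric and positive definite.

Affine terms in $\varphi$ do not affect $\psi$. The substitution $\tilde x=Q^{1/2}x$, $\tilde F(\tilde x)=Q^{-1/2}F(x)$ preserves monotonicity and the values of $\psi$, and turns $\|x\|_Q=(x^TQx)^{1/2}$ into the Euclidean norm. In the proofs we therefore take $Q=I$.

We need two standard facts. First, if $G:X\to\mathbb R^n$ is continuous with modulus $1$, then $0\in G(y)+\partial h(y)$ has a solution. To see this, fix $\bar\xi\in\partial h(\bar y)$ and a closed ball $B$ centered at $\bar y$. By Brouwer's theorem, $\operatorname{prox}_{h+\delta_B}\circ(I-G)$ has a fixed point $y\in X\cap B$. Testing the resulting variational inequality at $\bar y$ gives $\|y-\bar y\|\le\|G(\bar y)+\bar\xi\|$, so a large ball is inactive. The solution is unique, and the solutions $y,y'$ for two such mappings $G,G'$ satisfy
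$$\|y-y'\|\le\|G(y)-G'(y)\|.\tag{2.2}$$
In particular, $I+F+\partial h$ is onto, so that
$$T=F+\partial h$$
is maximal monotone. Its set of zeros is $\Omega$. We write $J_t=(I+tT)^{-1}$.

Second, if $\xi\in\partial h(y)$ and $z\in X$, then
$$\psi(z)\le\big[h(z)-h(y)-\xi^T(z-y)\big]+\tfrac12\|F(z)+\xi\|^2.\tag{2.3}$$
This follows by replacing $h$, in the supremum (1.2), with its affine minorant at $y$. Taking $y=z$ yields
$$\psi(z)\le\tfrac12\|w\|^2,\qquad w\in T(z).\tag{2.4}$$

The next lemma deforms the subproblem of (1.2) into a proximal subproblem. The intermediate problems are analogues of the contracting proximal steps of Doikov and Nesterov [DoN20].

**Lemma 2.8** (A path to the proximal point). *Let Assumption 2.7 hold with $Q=I$. For $x\in\operatorname{dom}h$ and $t\in[0,1]$, let $y_t$ solve*
$$0\in F((1-t)x+ty)+y-x+\partial h(y),\tag{2.5}$$
*and put $d_t=y_t-x$ and $x_t=x+td_t$. Then:*

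(a) *$x_t$ is continuous in $(x,t)$, $x_0=x$ and $x_1=J_1x$. If $x\in\Omega$, then $x_t\equiv x$.*

(b) *$\psi(x_t)\le\psi(x)$ and $\frac12\|d_t\|^2\le\psi(x)$.*

(c) *The path $t\mapsto x_t$ has length at most $\sqrt{2\psi(x)}$.*

*Proof.* (a) The single-valued part of (2.5) is continuous and has modulus $1$ in $y$. Thus $y_t$ is well defined, and it is continuous in $(x,t)$ by (2.2). The other assertions are read off from (2.5).

(b) Let $\xi_t=-F(x_t)-d_t\in\partial h(y_t)$, and define
$$\eta_t=h(x)-h(y_t)+\xi_t^Td_t\ge0,\qquad E_t=\eta_t+\tfrac12\|d_t\|^2.$$
Since $y_0\in Y(x)$, we have $E_0=L(x,y_0)=\psi(x)$. By (2.3) and the convexity of $h$,
$$\psi(x_t)\le(1-t)\eta_t+\tfrac12\|d_t\|^2=E_t-t\eta_t.\tag{2.6}$$

Let $0\le s<t\le1$. The subgradient inequalities at $y_t$ and $y_s$ give
$$(\xi_t-\xi_s)^Td_s\le\eta_t-\eta_s\le(\xi_t-\xi_s)^Td_t.$$
As $x_t-x_s=td_t-sd_s$, it follows that
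$$(\xi_t-\xi_s)^T(x_t-x_s)\ge(t-s)(\eta_t-\eta_s).$$
We also have the identity
$$(d_t-d_s)^T(x_t-x_s)=\tfrac{t+s}2\|d_t-d_s\|^2+\tfrac{t-s}2\big(\|d_t\|^2-\|d_s\|^2\big).$$
The left-hand sides of the last two relations add up to $-[F(x_t)-F(x_s)]^T(x_t-x_s)\le0$. Hence
$$\tfrac{t+s}2\|d_t-d_s\|^2\le(t-s)(E_s-E_t).\tag{2.7}$$
So $E_t$ is nonincreasing, and (b) follows from (2.6) and $\frac12\|d_t\|^2\le E_t$.

(c) Put $K_t=t\|d_t\|^2-E_t$. From $ts\le(t+s)/2$ and (2.7),
$$\|x_t-x_s\|^2=ts\|d_t-d_s\|^2+(t-s)\big(t\|d_t\|^2-s\|d_s\|^2\big)\le(t-s)(K_t-K_s).$$
By the Cauchy–Schwarz inequality, every inscribed polygon has length at most $\sqrt{K_1-K_0}$. Finally,
$$K_1-K_0=\|d_1\|^2-E_1+E_0\le E_1+E_0\le2\psi(x).\qquad\square$$

**Theorem 2.9** (Contractibility). *Under Assumption 2.7, $\Omega$ is a strong deformation retract of $S(c)$ for every $c\ge0$. In particular, $S(c)$ is contractible.*

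*Proof.* We use the following properties of resolvents ([BaC17, Ch. 23]). Each $J_t$ is nonexpansive and fixes the points of $\Omega$. The point $J_tx$ is continuous in $t>0$, and tends to the projection $P_\Omega x$ as $t\to\infty$. The quotient $\|x-J_tx\|/t$ is nonincreasing in $t$.

For $x\in S(c)$, let $H(x,t)$ equal $x_t$ for $0\le t\le1$, $J_tx$ for $1\le t<\infty$, and $P_\Omega x$ for $t=\infty$. Then $H$ is continuous on $S(c)\times[0,\infty]$ and fixes the points of $\Omega$. For $t\le1$ its values lie in $S(c)$ by Lemma 2.8.b. For $t\ge1$, the vector $(x-J_tx)/t$ belongs to $T(J_tx)$ and has norm at most $\|d_1\|$. So $\psi(J_tx)\le\frac12\|d_1\|^2\le c$ by (2.4). Contractibility follows since $\Omega$ is convex. □

**Corollary 2.10** (Local minima). *Let Assumption 2.7 hold, and let $x\in\operatorname{dom}h\setminus\Omega$ be a local minimizer of $\psi$ on $X$, with $Y(x)=\{y(x)\}$. Then $\psi$ is constant on an initial part of the segment $[x,y(x)]$. No such point exists if $F$ is strictly monotone or $u$ is strictly convex.*

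*Proof.* For small $t>0$, (2.6) gives $E_0=\psi(x)\le\psi(x_t)\le E_t-t\eta_t\le E_0$. Hence $\eta_t=0$ and $E_t=E_0$. By (2.7), $d_t=d_0=y(x)-x\ne0$, which proves the first claim. It also follows that $\eta_0=0$, so $u$ is affine on $[x,y(x)]$. Finally, $[F(x_t)-F(x)]^Td_0=\eta_0-\eta_t=0$, so $F$ is not strictly monotone. □

## 3 Short paths in the level sets

We begin with the residual of an arbitrary maximal monotone mapping.

**Theorem 3.1** (Short paths of small residual). *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, $0\in T(x^*)$ and $w\in T(x)$. There is a path $\gamma$ from $x$ to $x^*$, of length at most $\sqrt2\,\|x-x^*\|$, such that*
$$\operatorname{dist}\big(0,T(\gamma(t))\big)\le\|w\|\quad\text{for all }t$$
*and $\|\gamma(t)-x^*\|$ is nonincreasing. If $T$ is single-valued and continuous on $\mathbb R^n$, the path can be chosen so that $\|T(\gamma(t))\|$ is nonincreasing as well.*

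*Proof.* We may take $x^*=0\ne x$. In the first three steps, we assume that $T$ is smooth on $\mathbb R^n$ and that its Jacobian is everywhere positive definite (not necessarily symmetric).

*Step 1: a potential.* For $z\neq0$ we have $T(z)^Tz>0$. Define
$$e_1=\frac{T(z)}{\|T(z)\|},\qquad a=z^Te_1>0,\qquad b=\sqrt{\|z\|^2-a^2},$$
and
$$V(z)=\begin{cases}a+b,&b\ge a,\\ \sqrt2\,\|z\|,&b\le a.\end{cases}$$
The functions $a+\sqrt{r^2-a^2}$ and $\sqrt2\,r$ of $(a,r)$ have equal values and gradients where $a=r/\sqrt2$. Hence $V$ is $C^1$ on $\mathbb R^n\setminus\{0\}$. Moreover, $0<V(z)\le\sqrt2\,\|z\|$.

*Step 2: a direction.* Let $A$ be the Jacobian of $T$ at $z\neq0$. We claim that some unit vector $v$ satisfies
$$T(z)^TAv<0,\qquad z^Tv<0,\qquad\nabla V(z)^Tv\le-1.\tag{3.1}$$
If $b\le a$, take $v=-e_1$. The first two inequalities are clear, and $\nabla V(z)^Tv=-\sqrt2\,a/\|z\|\le-1$.

Now let $b>a$. Put $e_2=(z-ae_1)/b$, so that $e_1,e_2$ are orthonormal and $z=ae_1+be_2$. The $2\times2$ matrix $B=(e_i^TAe_j)$ is positive definite. Hence there is a unit vector $\sigma\ge0$ with $B\sigma>0$ componentwise, a fact familiar from linear complementarity [CPS92, Sec. 3.1]. Explicitly, take $\sigma=(1,0)$ if $B_{21}>0$, and $\sigma=(0,1)$ if $B_{12}>0$. Otherwise normalize $(B_{22}-B_{12},\,B_{11}-B_{21})$, whose image under $B$ is $(\det B,\det B)>0$.

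Let $v=-\sigma_1e_1-\sigma_2e_2$. Then
$$T(z)^TAv=-\|T(z)\|(B\sigma)_1<0,\qquad z^Tv=-a\sigma_1-b\sigma_2<0.$$
Denote differentiation in the direction $v$ by a prime, and put $\omega=(B\sigma)_2/\|T(z)\|>0$. From $e_1'=(I-e_1e_1^T)Av/\|T(z)\|$ we get $z^Te_1'=-b\omega$. Together with $aa'+bb'=z^Tv$, this gives
$$a'=-\sigma_1-b\omega,\qquad b'=-\sigma_2+a\omega.$$
Therefore
$$\nabla V(z)^Tv=-(\sigma_1+\sigma_2)-(b-a)\omega\le-1,$$
and (3.1) is proved.

*Step 3: the path.* Fix $\varepsilon\in(0,1)$. The conditions
$$\|v\|\le1,\qquad T(z)^TAv<0,\qquad z^Tv<0,\qquad\nabla V(z)^Tv<-(1-\varepsilon)$$
are convex in $v$ and, for fixed $v$, open in $z$. By Step 2 and a partition of unity, some smooth vector field on $\mathbb R^n\setminus\{0\}$ satisfies them everywhere.

Along its trajectory from $x$, both $\|T(z)\|$ and $\|z\|$ decrease, and $V$ decreases at a rate of at least $1-\varepsilon$. The maximal existence time is thus at most $\sqrt2\,\|x\|/(1-\varepsilon)$. Since the speed is at most $1$, the length obeys the same bound, and the trajectory has a limit. This limit is $0$, for otherwise the trajectory could be continued.

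*Step 4: general $T$.* For $k\ge2$, let $R_k=k(I-J_{1/k})$ be the Yosida approximation of $T$. It is continuous and monotone on $\mathbb R^n$, and satisfies
$$R_k(0)=0,\qquad\|R_k(x)\|\le\|w\|,\qquad R_k(z)\in T\big(z-R_k(z)/k\big)$$
([BaC17, Ch. 23]). Mollify $R_k$ at a sufficiently small scale, subtract the value of the result at $0$, and add $z/k$. This gives smooth mappings $T_k$, with positive definite Jacobians and $T_k(0)=0$, such that $T_k-R_k\to0$ uniformly on the ball $\|z\|\le\|x\|$.

Step 3, with $\varepsilon=1/k$, provides paths $\gamma_k$ for $T_k$ in this ball. Parametrized on $[0,1]$, they have Lipschitz constants at most $\sqrt2\,\|x\|/(1-1/k)$. A subsequence converges uniformly to a path $\gamma$ from $x$ to $0$, of length at most $\sqrt2\,\|x\|$, along which the norm is nonincreasing. For each $t$,
$$\|R_k(\gamma_k(t))\|\le\|T_k(\gamma_k(t))\|+o(1)\le\|T_k(x)\|+o(1)\le\|w\|+o(1).$$
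Since the graph of $T$ is closed, every cluster point of the vectors $R_k(\gamma_k(t))$ belongs to $T(\gamma(t))$. This proves the bound on the residual.

If $T$ is single-valued and continuous, use $T$ in place of $R_k$. Then $\|T_k\circ\gamma_k\|\to\|T\circ\gamma\|$ pointwise, and the limit is nonincreasing. □

We can now answer the second part of our question.

**Theorem 3.2** (Short paths in the level sets). *Let Assumption 2.7 hold, and measure lengths in the norm $\|\cdot\|_Q$. For every $x\in X\cap\operatorname{dom}u$ and every $x^*\in\Omega$, there is a path from $x$ to $x^*$ in $S(\psi(x))$ of length at most*
$$\sqrt2\,\Big(\|x-x^*\|_Q+\sqrt{\psi(x)}\Big).\tag{3.2}$$
*If $X=\mathbb R^n$ and $u\equiv0$, there is a path from $x$ to $x^*$ of length at most $\sqrt2\,\|x-x^*\|_Q$ along which $\psi$ is nonincreasing.*

*Proof.* Let $Q=I$ and $T=F+\partial h$. Lemma 2.8 joins $x$ to $x_1=J_1x$ within $S(\psi(x))$ by a path of length at most $\sqrt{2\psi(x)}$. The vector $w=x-x_1$ belongs to $T(x_1)$ and satisfies $\frac12\|w\|^2\le\psi(x)$. Since $J_1$ is nonexpansive, $\|x_1-x^*\|\le\|x-x^*\|$. Theorem 3.1 now joins $x_1$ to $x^*$ by a path of length at most $\sqrt2\,\|x-x^*\|$, which lies in $S(\psi(x))$ by (2.4).

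If $X=\mathbb R^n$ and $u\equiv0$, then $\psi=\frac12\|F\|^2$, and the last part of Theorem 3.1 applies directly. □

**Example 3.3** (The factor $\sqrt2$ is best possible). Let $X=\mathbb R^2$, $u\equiv0$, $Q=I$ and $e=(1,0)^T$. For small $\varepsilon>0$, let
$$F(z)=\varepsilon(e+Hz)-\max\{\varepsilon-z_1,0\}\,e,\qquad H=\begin{pmatrix}2\varepsilon^4&-\varepsilon^3\\-\varepsilon^3&\varepsilon^2\end{pmatrix}.$$
This is the gradient of a strongly convex function, and $\Omega=\{0\}$. Uniformly for $\|z\|\le2$ and $z_1\ge\varepsilon$,
$$\psi(z)=\tfrac12\varepsilon^2\big(1-2\varepsilon^3z_2+O(\varepsilon^4)\big).$$
Take $x=(1,1)^T$. A path of length at most $2$ from $x$ to $0$ stays in the ball $\|z\|\le2$. If it lies in $S(\psi(x))$, it must cross the line $z_1=\varepsilon$ at a height $z_2\ge1-O(\varepsilon)$. The part before the crossing has length at least $1-\varepsilon$, and the part after it at least $1-O(\varepsilon)$. So every path from $x$ to $0$ in $S(\psi(x))$ has length at least $2-O(\varepsilon)$.

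Here $\|x-x^*\|=\sqrt2$ and $\sqrt{\psi(x)}=O(\varepsilon)$. The coefficient of the distance in (3.2) therefore cannot be lowered, whatever coefficient is allowed for $\sqrt{\psi(x)}$. The constant in Theorem 3.1 is sharp for the same reason. □

**Example 3.4** (The second term is needed). Let $X=\mathbb R^2$, $Q=I$ and $k\ge1$, and set
$$u(z)=\tfrac12(k^2-1)z_1^2,\qquad F(z)=\big((k^2+1)z_1,\ g(z_1)+16z_2\big),$$
where $g(\tau)=\max\{0,\,2-|8k\tau-2|\}$. Since $|g'|\le8k$ and $(4k)^2<16(k^2+1)$, the mapping $F$ is strongly monotone. We have $\Omega=\{0\}$ and
$$\psi(z)=2k^2z_1^2+\tfrac12\big(g(z_1)+16z_2\big)^2.$$
At $x=(1/(2k),0)^T$, the merit is $1/2$. A path from $x$ to $0$ in $S(1/2)$ crosses the line $z_1=1/(4k)$, where $g=2$, and must have $z_2\le-1/16$ there. Its length is at least $1/8$, while $\|x-x^*\|\to0$ as $k\to\infty$. No fixed multiple of the distance can thus replace (3.2). □

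Theorem 3.2 also yields a dimension-free bound for the primal gap function.

**Corollary 3.5** (The case $\varphi\equiv0$). *Let $\varphi\equiv0$, and let $X$ be bounded with diameter $\Delta$. Every $x\in X\cap\operatorname{dom}u$ is joined to every $x^*\in\Omega$ by a path in $S(\psi(x))$ of Euclidean length at most $(1+\sqrt2+\ln2)\Delta$.*

*Proof.* Let $c=\psi(x)$. If $c=0$, use a segment in $\Omega$. Otherwise, for an integer $k\ge1$, put $z^0=x$ and use Kakutani's theorem to choose successively
$$z^{j+1}\in(1-1/k)z^j+(1/k)Y(z^{j+1}).$$
Each step has length at most $\Delta/k$. By Lemma 2.3.b, all the points lie in $S(c)$, and $S(c/2)$ is reached after $\lceil k\ln2\rceil$ steps. The level sets are closed. Hence a subsequence of these polygons converges, as $k\to\infty$, to a path in $S(c)$ of length at most $\Delta\ln2$, ending at a point $x'\in S(c/2)$.

Let $\tilde\psi$ be the merit function for $Q=(c/\Delta^2)I$. Then $\tilde\psi\le\psi\le\tilde\psi+c/2$ on $X$. Theorem 3.2 joins $x'$ to $x^*$ by a path on which $\tilde\psi\le c/2$, and hence $\psi\le c$. Its Euclidean length is at most $\sqrt2\,(\Delta+\Delta/\sqrt2)=(\sqrt2+1)\Delta$. □

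**Remark 3.6** The paths of this section are constructed with knowledge of $x^*$. They describe the geometry of the level sets and are not algorithms. For general $X$ and $u$, we have proved that $\psi$ never exceeds its initial value along the path, but not that it is nonincreasing. We do not know whether a bound of the form (3.2) holds under that stronger requirement, nor what the best coefficient of $\sqrt{\psi(x)}$ is. □
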